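# A Short Proof of the $\mathcal O(T^{2/3})$ Regret Bound for Online Reference Tracking with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Niknejad, Adib Yaghmaie and Modares (2024). The theorem concerns an unknown linear system that tracks the output of an unknown exosystem under adversarial disturbances and convex costs. It states that identification followed by gradient descent on a memory-augmented controller has regret $\mathcal O(T^{2/3})$. Earlier proofs apply a regret theorem for known systems to the identified model and then transfer the result to the true system. Here, both steps are replaced by one comparison lemma, applied once to the learner and once to the benchmark. The algorithm, the benchmark and the rate are unchanged, and no factor of $\log T$ is lost. The only result quoted without proof, beyond linear algebra and elementary convexity, is McDiarmid's inequality. With a truncated pseudo-inverse in the identification stage, the argument also covers systems that are only stabilizable.

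## 1 Introduction

In reference tracking, a controller must keep the state of a plant close to a moving target. Niknejad et al. (2024) study this task when 1) the plant is unknown; 2) the generator of the target is unknown and its state is hidden; 3) the disturbance is an arbitrary bounded sequence; and 4) the costs are general convex functions. Their algorithm excites the plant with random signs for $T^{2/3}$ steps, fits a model, and then tunes a controller by gradient descent. Their Theorem 2 bounds its regret against the best linear feedback–feedforward controller by $\mathcal O(T^{2/3})$.

The proof presented here rests on one observation. If the model is accurate to within $\epsilon$, then *every* bounded trajectory of the true plant satisfies the equation of the model, driven by the learner's disturbance estimates, up to $\mathcal O(\epsilon)$ per step. The stabilized model is a contraction, so these errors do not accumulate. Consequently, whenever the recent inputs of a trajectory nearly agree with a fixed parameter $Y$, its true cost nearly equals the learner's surrogate loss at $Y$. This one statement accounts for model error, disturbance error, truncation and parameter drift. What remains is the basic inequality of online gradient descent.

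The original statement leaves implicit its failure probability, its controllability hypothesis (introduced after its Definition 2), and the size of the parameter set. These are made explicit below, and Section 5 shows that the original algorithm needs each of them.

## 2 Related works

This section describes the earlier proofs and the ideas taken from them.

**Known dynamics:** Agarwal et al. (2019) introduced disturbance-action policies, truncated costs, and the three-term splitting of the regret used below. Their analysis bounds transfer matrices and reduces to online optimization with memory (Anava et al., 2015). Yaghmaie & Modares (2023) extended it to tracking by expressing the exosystem state through past references. Lemmas 1 and 5 are versions of the constructions in these works. Contraction arguments for slowly varying parameters also appear in Lin et al. (2023). Xu (2026) gives a general reduction to switching costs for known systems, with a different algorithm.

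**Unknown dynamics:** The closest work, and the shortest earlier proof of this type known to us, is that of Hazan et al. (2020), which has no reference signal and which Niknejad et al. (2024) follow. It views the learner as controlling a fictitious system and invokes the theorem of Agarwal et al. there. It then shows that the benchmark stabilizes the fictitious system, and compares the two benchmark trajectories by perturbing matrix powers. Liu & Chen (2023) use the same plan for a data-driven algorithm. Simchowitz et al. (2020) obtain $T^{2/3}$ up to logarithms, without controllability, for an algorithm based on Markov parameters. They also compare true and surrogate costs, through several separate estimates.

The present proof uses no known-system theorem, no optimization with memory, no transfer matrices and no perturbation of matrix powers. The benchmark is never run in closed loop on the model. The boundedness induction in Lemma 3 is retained from Hazan et al.

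**System identification:** The estimator is due to Hazan et al. (2020), who analyze it with a matrix martingale inequality. Lemma 2 uses scalar bounded differences instead.

## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudo-inverse. We write $\mathcal O(b)$ for a scalar, vector or matrix whose norm is at most a constant times $b$. Constants may depend on the dimensions, on $S,F$, and on the fixed numbers $\lambda,\gamma,\kappa,\kappa_b,\kappa_f,\kappa_w,\kappa_r,\kappa_z,G_c,a$ introduced below. They never depend on $T$, the failure probability, the time step, the disturbance and cost sequences, or the benchmark gains. Throughout, $\kappa>1$, $0<\gamma<1$ and $\rho=1-\gamma$.

### 3.1 Tracking problem

The plant and the reference generator are

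$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0, \tag{1}$$

$$z_{k+1}=Sz_k,\qquad r_k=Fz_k, \tag{2}$$

where $x_k,w_k,r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z_k\in\mathbb R^p$. The learner observes $x_k$ and $r_k$. A *trajectory* is any state–input sequence satisfying (1) with the given disturbances.

**Definition 1** *A gain $K$ is $(\kappa,\gamma)$-stable if $\|K\|\le\kappa$ and $A_K:=A+BK$ satisfies $\|A_K^t\|\le\kappa^2\rho^t$ for all $t\ge0$.*

**Definition 2** *The pair $(A_K,B)$ is $(\lambda,\kappa)$-strongly controllable if $G:=[B,A_KB,\dots,A_K^{\lambda-1}B]$ has full row rank and $\|(GG^\top)^{-1}\|\le\kappa$.*

The pair $(S,F)$ is *detectable* if $S^kz\to0$ whenever $FS^kz=0$ for all $k\ge0$.

**Lemma 1** *Let $(S,F)$ be detectable and $\|z_0\|\le\kappa_z$. There are matrices $N_0,\dots,N_{p-1}$ and $\theta\in(0,1)$, depending only on $(S,F)$, such that*

$$z_k=\sum_{q=0}^{p-1}N_qr_{k-q}+\mathcal O(\theta^k)\qquad(k\ge p).$$

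*Proof:* Write $z_k=z_k^s+z_k^u$ along the invariant subspaces $E_s,E_u$ of $S$ belonging to the eigenvalues of modulus $<1$ and $\ge1$. Then $z_k^s=\mathcal O(\theta^k)$ for some $\theta\in(0,1)$. By Cayley–Hamilton and detectability, the kernel of $z\mapsto(Fz,\dots,FS^{p-1}z)$ lies in $E_s$, so this map is injective on $E_u$. Hence $z^u_{k-p+1}$, and with it $z_k^u$, is a fixed linear function of the vectors $Fz^u_{k-q}=r_{k-q}+\mathcal O(\theta^k)$, $0\le q<p$. ∎

The size of this reconstruction is measured by $\nu:=\sum_q\|N_q\|\rho^{-q-1}$.

### 3.2 Performance index

The cost function $c_k$ is revealed after $u_k$ is applied. A *benchmark controller* has the form

$$u_k^*=K_{fb}x_k^*+K_{ff}z_k,\qquad K_{fb}\text{ is }(\kappa,\gamma)\text{-stable},\quad\|K_{ff}\|\le\kappa_f, \tag{3}$$

where $(x^*,u^*)$ is its own trajectory. The original analysis takes $\kappa_f=\kappa$. The learner is evaluated by

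$$\mathrm{Regret}=\sum_{k=1}^Tc_k(x_k,u_k)-\min_{K_{fb},K_{ff}}\sum_{k=1}^Tc_k(x_k^*,u_k^*).$$

### 3.3 The memory-augmented policy

Given disturbance estimates $\hat w_k$ and a parameter $Y=[M^{[0]},\dots,M^{[H-1]},P^{[0]},\dots,P^{[H-1]}]$, the policy applies $u_k=Kx_k+v_k(Y)$, where

$$v_k(Y)=\sum_{t=0}^{H-1}\left(M^{[t]}\hat w_{k-1-t}+P^{[t]}r_{k-t}\right). \tag{4}$$

The parameter ranges over the convex set

$$\mathcal Y=\{Y:\ \|M^{[t]}\|,\|P^{[t]}\|\le\kappa_b\kappa^3\rho^t\text{ for all }t\}.$$

Because the bounds decay geometrically, $\mathcal Y$ has Frobenius diameter $\mathcal O(1)$.

### 3.4 Assumptions

**Assumption 1 (dynamical system)** *The unknown pair $(A,B)$ is stabilizable, with $\|A\|,\|B\|\le\kappa$.*

**Assumption 2 (disturbance)** *The sequence $(w_k)$ is fixed independently of the inputs, and $\|w_k\|\le\kappa_w$.*

**Assumption 3 (reference signal)** *The unknown pair $(S,F)$ is detectable, $\|r_k\|\le\kappa_r$ and $\|z_k\|\le\kappa_z$.*

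**Assumption 4 (known linear controller)** *The learner is given one $(\kappa,\gamma)$-stable gain $K$.*

**Assumption 5 (cost function)** *Each $c_k$ is convex. For $D\ge1$, its gradients in $x$ and in $u$ have norm at most $G_cD$ on $\{\|x\|,\|u\|\le D\}$.*

Costs written in the tracking error $e_k=x_k-r_k$ are included, since the shift only replaces $G_c$ by $G_c(1+\kappa_r)$.

Unrolling (1) shows that every trajectory satisfies

$$x_k=\sum_{i=0}^{k-1}A_K^{k-1-i}\big(B(u_i-Kx_i)+w_i\big). \tag{5}$$

Summing a geometric series then gives a constant $C_0=C_0(\kappa,\gamma,\kappa_w)$ such that

$$\|x_k\|+\|u_k\|\le C_0\Big(1+\max_{i\le k}\|u_i-Kx_i\|\Big). \tag{6}$$

Both formulas also hold with $K_{fb}$ in place of $K$. In particular, $x_k^*,u_k^*=\mathcal O(1)$.

## 4 Memory-augmented online state-tracking algorithm

### 4.1 Truncated state, input and cost

For a model $(\hat A,\hat B)$ with $\hat A_K=\hat A+\hat BK$, define

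$$\tilde x_k(Y)=\sum_{i=0}^{H-1}\hat A_K^i\big(\hat Bv_{k-1-i}(Y)+\hat w_{k-1-i}\big),\qquad \tilde u_k(Y)=K\tilde x_k(Y)+v_k(Y), \tag{7}$$

and $f_k(Y)=c_k(\tilde x_k(Y),\tilde u_k(Y))$. These are equations 13–15 of Niknejad et al. (2024), with terms grouped by powers of $\hat A_K$. The maps in (7) are affine, so $f_k$ is convex.

### 4.2 The overall online learning algorithm (Algorithm 1)

---

**Algorithm 1** (Niknejad et al., 2024)

**Stage 1: System identification (SysId)**

1. For $k=0,\dots,T_0$, apply $u_k=Kx_k+\xi_k$, with $\xi_k$ independent and uniform on $\{\pm1\}^m$.
2. For $j=0,\dots,\lambda$, compute $Q_j=\frac1{T_0-\lambda}\sum_{k=0}^{T_0-\lambda-1}x_{k+j+1}\xi_k^\top$.
3. With $G_0=[Q_0,\dots,Q_{\lambda-1}]$ and $G_1=[Q_1,\dots,Q_\lambda]$, set
$$\hat B=Q_0,\qquad\hat A_K=G_1G_0^\top(G_0G_0^\top)^{-1},\qquad\hat A=\hat A_K-\hat BK.$$

**Stage 2: Robust tracking**

4. Choose $Y_{T_0+1}\in\mathcal Y$ and put $\hat w_{T_0}=x_{T_0}$. In (4), signals with index below $T_0$ count as zero.
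5. For $k=T_0+1,\dots,T$, apply $u_k=Kx_k+v_k(Y_k)$, and then set
$$\hat w_k=x_{k+1}-\hat Ax_k-\hat Bu_k,\qquad Y_{k+1}=\Pi_{\mathcal Y}\big(Y_k-\eta\nabla f_k(Y_k)\big).$$

---

Here $\Pi_{\mathcal Y}$ is the projection in Frobenius norm. The original prints $(G_1G_0)^{-1}$ in Line 3, a misprint for the formula of Hazan et al. (2020) used here.

### 4.3 Regret Analysis

**Theorem 1** *Let Assumptions 1–5 hold, and let $(A_K,B)$ be $(\lambda,\kappa)$-strongly controllable. Fix $a\ge1$ and $\kappa_b\ge2\max\{1,\kappa\kappa_f\nu\}$. Run Algorithm 1 with*

$$T_0=\lceil T^{2/3}\rceil,\qquad\gamma^{-1}\log T\le H\le a\log T,\qquad a^{-1}\le\eta\sqrt T\le a.$$

*There is a constant $C$ such that, for every $\delta\in(0,1)$ and $T\ge C\log^{3/2}(e/\delta)$, with probability at least $1-\delta$,*

$$\mathrm{Regret}\le C\,T^{2/3}\sqrt{\log(e/\delta)}.$$

From now on, put

$$\epsilon:=T^{-1/3}\sqrt{\log(e/\delta)}.$$

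By enlarging $C$, we may assume that $T$ exceeds, and $\epsilon$ lies below, any given positive constant. The choice of parameters makes each of $(1-\gamma/2)^H$, $\rho^H$, $\theta^{T_0}$ and $\eta H^2$ of order $\mathcal O(\epsilon)$. Lemmas 2–5 are proved in Appendices A–C.

*Proof:* Work on the event of Lemma 2, on which the model error is $\mathcal O(\epsilon)$. The rest of the argument is deterministic. Fix a benchmark controller, and let $Y^*\in\mathcal Y$ be its parameter from Lemma 5.

Both trajectories are bounded, by (6) and Lemma 3(b). By Assumption 5, the first $T_1:=T_0+2H$ steps therefore contribute $\mathcal O(T_1)$ to the regret. For $k>T_1$, write

$$c_k(x_k,u_k)-c_k(x_k^*,u_k^*)=\underbrace{c_k(x_k,u_k)-f_k(Y_k)}_{\alpha_k}+\underbrace{f_k(Y_k)-f_k(Y^*)}_{\beta_k}+\underbrace{f_k(Y^*)-c_k(x_k^*,u_k^*)}_{\zeta_k}.$$

By Lemma 3(c), the gradients $g_i=\nabla f_i(Y_i)$ and the Lipschitz constants of the maps $v_j$ are $\mathcal O(\sqrt H)$. Thus $\|Y_j-Y_k\|_F=\mathcal O(\eta H^{3/2})$ for $k-H\le j\le k$. For these $j$,

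$$u_j-Kx_j=v_j(Y_k)+\mathcal O(\eta H^2),\qquad u_j^*-Kx_j^*=v_j(Y^*)+\mathcal O(\epsilon),$$

where the second identity is Lemma 5. Applying Lemma 4 to each trajectory gives $\alpha_k,\zeta_k=\mathcal O(\epsilon)$.

The term $\beta_k$ is handled as in Zinkevich (2003). Convexity and the nonexpansiveness of $\Pi_{\mathcal Y}$ give

$$\beta_k\le\langle g_k,Y_k-Y^*\rangle\le\frac{\|Y_k-Y^*\|_F^2-\|Y_{k+1}-Y^*\|_F^2}{2\eta}+\frac\eta2\|g_k\|_F^2.$$

The first term telescopes. Since all constants are uniform over the benchmark controllers,

$$\mathrm{Regret}\le\mathcal O\big(T_1+T\epsilon+\eta^{-1}+\eta HT\big)=\mathcal O(T\epsilon).\qquad∎$$

**Remark 1** *The proof is unchanged if Stage 2 continues until time $T_0+T$, as in the original pseudocode. The lower bound on $\kappa_b$ is used only to ensure that $Y^*\in\mathcal Y$. For any smaller $\kappa_b$, the bound still holds against every benchmark whose $Y^*$ lies in $\mathcal Y$.*

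## 5 Examples

This section shows that the three conditions made explicit in Theorem 1 cannot be dropped for Algorithm 1. In each example, $A=0$ and $K=0$.

- **Failure probability.** Take $B=1$ and $w_k=-1$. With positive probability, every $\xi_k$ equals $1$. Then $G_0=0$, and Line 3 is undefined.

- **Controllability.** Take $B=(1,0)^\top$ and $w_k=0$. The system is stabilizable, but the second row of $G_0$ vanishes, so Line 3 is never defined. Appendix D repairs that line.

- **Size of $\mathcal Y$.** The original uses $\kappa_b$ as an unspecified upper bound on $\|B\|$, but not every such bound works. Take $B=S=z_0=\kappa_f=1$, $w_k=0$, $F=\phi\in(0,1)$, and the cost $(e_k-(1-\phi)u_k)^2$. The benchmark $u_k^*=z_k$ has zero cost. Suppose that $\kappa_b\le\gamma/(4\kappa^3\phi)$, and fix $\delta$. Lemmas 2 and 3 hold for every $\kappa_b$, so with probability at least $1-\delta$, for large $T$ and $k>T_0+H$,
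$$|u_k|\le\kappa_b\kappa^3\gamma^{-1}(\phi+\mathcal O(\epsilon))\le\tfrac12.$$
Since $e_k=u_{k-1}-\phi$,
$$\sum_{k=1}^T\big(e_k-(1-\phi)u_k\big)=u_0-u_T+\phi\sum_{k=1}^T(u_k-1)\le-\phi T/2+o(T).$$
By Cauchy–Schwarz, the regret is at least $(\phi^2/4-o(1))T$. Here $\nu=1/(\rho\phi)$, so $\kappa_b$ must grow in proportion to $\nu$.

## 6 Conclusion

The $\mathcal O(T^{2/3})$ tracking bound has been derived from an identification estimate, a boundedness induction, an expansion of the benchmark input, and one comparison lemma used twice. A regret theory for known systems is not needed as an intermediate step. The question of whether the exponent $2/3$ can be lowered for general convex costs is not addressed here.

## References

N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. In *ICML*, 2019.

O. Anava, E. Hazan, and S. Mannor. Online learning for adversaries with memory: Price of past mistakes. In *NeurIPS*, 2015.

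E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. In *ALT*, 2020. arXiv:1911.12178.

Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. In *NeurIPS*, 2023. arXiv:2210.12320.

Z. Liu and Y. Chen. Data-driven adversarial online control for unknown linear systems. arXiv:2308.08138, 2023.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

N. Niknejad, F. Adib Yaghmaie, and H. Modares. Online reference tracking for linear systems with unknown dynamics and unknown disturbances. *Transactions on Machine Learning Research*, 2024.

M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. In *COLT*, 2020. arXiv:2001.09254.

Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

F. Adib Yaghmaie and H. Modares. Online optimal tracking of linear systems with adversarial disturbances. *Transactions on Machine Learning Research*, 2023.

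M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Result related to Algorithm SysId

The following inequality of McDiarmid (1989) is used. If a real function $g$ of $N$ independent random variables changes by at most $b$ when any one of them is changed, then $\Pr(|g-\mathbb Eg|\ge t)\le2\exp(-2t^2/(Nb^2))$ for all $t>0$.

**Lemma 2** *With probability at least $1-\delta$, Line 3 is well defined and $\hat A-A,\ \hat B-B=\mathcal O(\epsilon)$.*

*Proof:* In Stage 1 we have $u_i-Kx_i=\xi_i$, so (5) and Assumption 2 give $\mathbb EQ_j=A_K^jB$. By (5), changing one $\xi_i$ changes each later state $x_k$ by $\mathcal O(\rho^{k-1-i})$, and these changes sum to $\mathcal O(1)$. It also changes the factor $\xi_i^\top$ in at most one summand of $Q_j$, where it multiplies a state bounded by (6). Hence $Q_j$ changes by $\mathcal O(1/T_0)$. McDiarmid's inequality and a union bound over the $(\lambda+1)nm$ entries give, with probability at least $1-\delta$,

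$$\hat B=B+\mathcal O(\epsilon),\qquad G_0=G+\mathcal O(\epsilon),\qquad G_1=A_KG+\mathcal O(\epsilon). \tag{8}$$

The $n$-th singular value of $G$ is at least $\kappa^{-1/2}$. For small $\epsilon$, the matrix $G_0$ therefore has the right inverse $G_0^+=G_0^\top(G_0G_0^\top)^{-1}$, of norm at most $2\sqrt\kappa$. Thus $\hat A_K-A_K=(G_1-A_KG_0)G_0^+=\mathcal O(\epsilon)$, and the claim for $\hat A=\hat A_K-\hat BK$ follows. ∎

Appendices B and C work on this event.

## B Result related to Algorithm 1

The next lemma collects the bounds needed in the tracking stage.

**Lemma 3**

*(a) $\|\hat A_K^t\|\le\kappa^2(1-\gamma/2)^t$ for all $t\ge0$.*

*(b) $x_k,u_k,\hat w_k=\mathcal O(1)$ for all $k$, and $\hat w_k=w_k+\mathcal O(\epsilon)$ for $k>T_0$.*

*(c) The maps $v_k,\tilde x_k,\tilde u_k$ are $\mathcal O(1)$ on $\mathcal Y$ and $\mathcal O(\sqrt H)$-Lipschitz in Frobenius norm. Moreover, $\|\nabla f_k\|_F=\mathcal O(\sqrt H)$ on $\mathcal Y$.*

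*Proof:* (a) The standard adapted norm $|x|:=\sup_{t\ge0}\rho^{-t}\|A_K^tx\|$ satisfies $\|x\|\le|x|\le\kappa^2\|x\|$ and $|A_Kx|\le\rho|x|$. Hence $|\hat A_Kx|\le(\rho+\mathcal O(\epsilon))|x|\le(1-\gamma/2)|x|$. Iterating proves the claim.

(b) Define the constants

$$W=\max\{\kappa_w+1,\ C_0(1+\sqrt m)\},\qquad V=\max\{\sqrt m,\ \kappa_b\kappa^3\gamma^{-1}(W+\kappa_r)\}.$$

By (6), $\|\hat w_j\|\le W$ for $j\le T_0$. Suppose that this bound holds for all $j<k$, where $k>T_0$. Then $\|u_j-Kx_j\|\le V$ for all $j\le k$, so (6) gives $\|x_k\|+\|u_k\|\le C_0(1+V)$. Therefore

$$\|\hat w_k-w_k\|=\|(A-\hat A)x_k+(B-\hat B)u_k\|\le C_0(1+V)\max\{\|A-\hat A\|,\|B-\hat B\|\}.$$

The right side does not depend on $k$ and is $\mathcal O(\epsilon)$, hence at most $1$. So $\|\hat w_k\|\le W$, which closes the induction.

(c) The linear map $v_k$ is bounded by $V$ on $\mathcal Y$. By Cauchy–Schwarz, $\|v_k(Y)\|\le\sqrt{H(W^2+\kappa_r^2)}\,\|Y\|_F$ for all $Y$. Since $\sum_i\|\hat A_K^i\|=\mathcal O(1)$ by (a), formula (7) passes boundedness and the Lipschitz bound on to $\tilde x_k$ and $\tilde u_k$. The chain rule and Assumption 5 then bound $\nabla f_k$. ∎

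## C Helper results for the proof of the regret bound

Two results remain.

- Lemma 4 compares the cost of any trajectory with the truncated cost.
- Lemma 5 finds a parameter that reproduces the input of a benchmark controller.

**Lemma 4 (comparison)** *Let $k>T_0+H$ and $Y\in\mathcal Y$. Let $(x',u')$ be any trajectory such that, for $k-H\le j\le k$,*

$$x_j',u_j'=\mathcal O(1),\qquad u_j'-Kx_j'=v_j(Y)+\mathcal O(\epsilon).$$

*Then $c_k(x_k',u_k')=f_k(Y)+\mathcal O(\epsilon)$.*

*Proof:* By Lemmas 2 and 3(b), for $k-H\le j<k$,

$$x_{j+1}'=A_Kx_j'+B(u_j'-Kx_j')+w_j=\hat A_Kx_j'+\hat Bv_j(Y)+\hat w_j+\mathcal O(\epsilon).$$

Iterate this identity $H$ times and compare with (7). By Lemma 3(a),

$$x_k'-\tilde x_k(Y)=\hat A_K^Hx'_{k-H}+\sum_{i=0}^{H-1}\hat A_K^i\,\mathcal O(\epsilon)=\mathcal O(\epsilon).$$

It follows that $u_k'-\tilde u_k(Y)=K(x_k'-\tilde x_k(Y))+\mathcal O(\epsilon)=\mathcal O(\epsilon)$. Both state–input pairs lie in a ball of radius $\mathcal O(1)$, on which $c_k$ is $\mathcal O(1)$-Lipschitz. ∎

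**Lemma 5** *For each benchmark controller (3), there is $Y^*\in\mathcal Y$ such that $u_j^*-Kx_j^*=v_j(Y^*)+\mathcal O(\epsilon)$ for all $j>T_0+H$.*

*Proof:* Insert (5), written for the gain $K_{fb}$, into $u_j^*-Kx_j^*=(K_{fb}-K)x_j^*+K_{ff}z_j$. This gives

$$u_j^*-Kx_j^*=\sum_{t=0}^{j-1}M_*^{[t]}w_{j-1-t}+\sum_{t=0}^{j}L_tz_{j-t}, \tag{9}$$

where

$$M_*^{[t]}=(K_{fb}-K)(A+BK_{fb})^t,\qquad L_0=K_{ff},\qquad L_{t+1}=M_*^{[t]}BK_{ff}.$$

Put $P_*^{[s]}=\sum_{t+q=s}L_tN_q$. Then

$$\|M_*^{[t]}\|\le2\kappa^3\rho^t,\qquad\|L_t\|\le2\kappa^4\kappa_f\rho^{t-1},\qquad\|P_*^{[s]}\|\le2\kappa^4\kappa_f\nu\rho^s.$$

By the choice of $\kappa_b$, the first $H$ matrices $M_*^{[t]}$ and $P_*^{[s]}$ form a point $Y^*\in\mathcal Y$.

Discarding the terms with $t\ge H$ changes (9) by $\mathcal O(\rho^H)=\mathcal O(\epsilon)$. Every remaining signal has index $i>T_0$, so Lemmas 3(b) and 1 give

$$w_i=\hat w_i+\mathcal O(\epsilon),\qquad z_i=\sum_qN_qr_{i-q}+\mathcal O(\epsilon).$$

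The coefficients in (9) decay geometrically, so these substitutions cause a total error of $\mathcal O(\epsilon)$. The resulting expression is $v_j(Y^*)$ plus the terms $L_tN_qr_{j-t-q}$ with $t<H\le t+q$. There are at most $p^2$ such terms, and each is $\mathcal O(\rho^H)$. ∎

This completes the proof of Theorem 1.

## D Extension to stabilizable systems

This appendix is not needed for Theorem 1. It shows that Assumptions 1–5 suffice without controllability once Line 3 is made well defined. It uses the classical fact that all trajectories agree modulo the reachable subspace, which Xu (2026) also exploits for known systems.

**Theorem 2** *Let Assumptions 1–5 hold and take $\lambda=n$. In Line 3, set $\hat A_K=G_1\bar G_0^+$, where $\bar G_0$ is $G_0$ with its singular values below $T^{-1/6}$ replaced by zero. Choose the parameters as in Theorem 1, with $\kappa_b\ge4\kappa^2$ in addition. Then the conclusion of Theorem 1 holds for $T\ge C\log^3(e/\delta)$, where $C$ may also depend on $\|G^+\|$.*

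*Proof:* The range $\mathcal R$ of $G$ is $A_K$-invariant and contains the range of $B$. Let $\Pi=GG^+$ be the orthogonal projection onto $\mathcal R$, and put $\Delta=A_K(I-\Pi)$. By (5), $(I-\Pi)x_k$ is bounded and is the same for all trajectories. Hence every trajectory also satisfies (1) with

$$A'=A-\Delta,\qquad w_k'=w_k+\Delta x_k,$$

where $w'$ is one fixed bounded sequence. The gain $K$ remains $(\kappa,\gamma)$-stable, because $(A'+BK)^t=(A_K\Pi)^t=A_K^t\Pi$ for $t\ge1$.

*Identification.* The estimates (8) did not use controllability. They show that the first $\operatorname{rank}G$ singular values of $G_0$ are bounded below by a positive constant, while the others are $\mathcal O(\epsilon)$. For $T\ge C\log^3(e/\delta)$, the threshold $T^{-1/6}$ separates the two groups. Hence $\bar G_0=G+\mathcal O(\epsilon)$ and $\bar G_0^+=\mathcal O(1)$. The orthogonal projection $\hat\Pi=\bar G_0\bar G_0^+$ satisfies

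$$(I-\hat\Pi)\Pi=(I-\hat\Pi)(G-\bar G_0)G^+=\mathcal O(\epsilon),$$

and transposing gives $\Pi\hat\Pi=\Pi+\mathcal O(\epsilon)$. Since $G_1=A_K\Pi\bar G_0+\mathcal O(\epsilon)$, we obtain $\hat A_K=A_K\Pi+\mathcal O(\epsilon)$, and so $\hat A=A'+\mathcal O(\epsilon)$. Lemmas 3 and 4, whose proofs use no bound on $\|A\|$, therefore apply to $(A',B,w')$.

*Benchmark.* The new state equation gives $(I-\Pi)x_k=(I-\Pi)w'_{k-1}$, with $w'_{-1}=0$. Hence $w_k=w_k'-\Delta w'_{k-1}$. So (9) holds with $w'$ in place of $w$ and with $M_*^{[t]}-M_*^{[t-1]}\Delta$ in place of $M_*^{[t]}$, where $M_*^{[-1]}=0$ and the $L_t$ are unchanged. Since $\|\Delta\|\le\kappa^2\rho$, the new coefficients have norm at most $4\kappa^5\rho^t\le\kappa_b\kappa^3\rho^t$. The rest of the proof of Lemma 5 and the proof of Theorem 1 now apply without change. ∎
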